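# How Often Must Incentives for Myopic Agents Be Replanned?

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coordinator who provides incentives to an agent with hidden states can react to every measurement, or can commit to a plan and revise it occasionally. We show that occasional plans can reproduce full feedback for two classes of agents with known deterministic dynamics and unknown initial conditions. First, suppose the mean measurements are affine in $d$ unknowns, with bounded coefficients, and the noise is Gaussian. Then the incentive sequence of *any* feedback policy over $T$ periods can be reproduced within total variation $\varepsilon$ by $O((d\log T)^{3/2}/\varepsilon)$ open-loop plans. No extra periods or trial incentives are used, so the guarantee covers every bounded loss, even when incentives have irreversible effects. This number of plans is optimal up to a constant when $T$ is large, $d\le T^{1/4}$, and $\varepsilon$ lies between $(d\log T)^{-1/2}$ and a small constant. Second, we consider a class of contracting, observable, piecewise affine agents whose motivation jumps when a goal is met, under Gaussian or Laplace noise. A number of plans polynomial in $\log T$ and $1/\varepsilon$ reproduces every policy whose goals are randomized with density bounded above and below. For unrestricted policies, order $T/\log^2T$ plans can be necessary. We extend the upper bounds to agents who have independent priors and share a budget, and we give conditions under which they apply to the weight loss model of Mintz et al. (2017).

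## 1. Introduction

Mobile devices measure behavior daily, but incentives are seldom revised that often. In the behavioral analytics framework of Mintz et al. (2017), a coordinator estimates each agent's hidden states, commits to a plan of incentives, and repeats these steps after more data have arrived. Their simulation study recomputes plans monthly, and finds that outcomes change little when this interval is roughly halved or doubled. That experiment compares one method with itself. It leaves open whether the architecture gives something up: could a policy that reacts to every measurement, such as the Bayes-optimal one, do much better than any method that commits to occasional plans?

Specifically, we consider an agent whose system and motivational states evolve deterministically from unknown initial conditions and are measured with noise. The coordinator's loss is an arbitrary bounded function of the trajectory. The question is difficult because an incentive cannot be tried and then taken back. It spends budget, it may change the agent permanently, and the same incentive at another time may have a different effect. To match a feedback policy for every loss, the coordinator must issue the same incentives in the same order, in distribution, before seeing the measurements to which that policy reacts.

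We do this by *rehearsal*. The coordinator keeps a reserve of statistical information that the feedback policy has not seen. It spends the reserve to manufacture future measurements, runs the policy on them, and issues the resulting incentives as a plan. Because the plan contains exactly the rehearsed incentives, its real measurements repay the information that was spent.

### 1.1. A Motivating Application

In a supervised weight loss program, a clinician assigns daily step goals and a limited number of counseling visits (Aswani et al. 2019, Mintz et al. 2017). Visits must be booked ahead, and device data may be uploaded only occasionally. Meeting a goal raises the participant's motivation, so the dynamics are discontinuous. Success means crossing a weight threshold at the end of the program, so the loss is not a sum over periods.

### 1.2. Literature Review

Work on adaptive incentives mostly studies the convergence or regret of particular algorithms (Mintz et al. 2017, Li et al. 2023, Vasileiou et al. 2026). We instead compare two classes of policies at a finite horizon.

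The closest literature concerns batched bandits. A few batches preserve the optimal order of regret in multi-armed and linear bandits (Perchet et al. 2016, Ruan et al. 2021, Ren et al. 2024). Those results need fewer batches than ours, but they concern one additive loss in an environment that actions do not change. Joulani et al. (2013) run a given algorithm on stored samples, which requires pulls made at different times to be interchangeable. Desautels et al. (2014) form batches by feeding predicted observations to an optimistic algorithm. Hirano and Porter (2023), Che and Namkoong (2023), and Adusumilli (2025) study batched experiments through Gaussian and diffusion limits. We are not aware of earlier results that reproduce an arbitrary policy's action sequence with polylogarithmically many batches in a noisy system with hidden dynamics.

Several of our tools come from elsewhere. Manufacturing data that are close in total variation to real data is *sample amplification* (Axelrod et al. 2020, 2022), where $n$ independent Gaussian samples yield order $n/\sqrt d$ more. Our construction can be viewed as a causal, closed-loop counterpart. Splitting a Gaussian statistic is a case of data fission (Leiner et al. 2025), and local approximation by exponential families goes back to Le Cam (1986). We count plans with the determinant argument of Abbasi-Yadkori et al. (2011). Our bounds on the widths of confidence sets are of the kind used by Russo and Van Roy (2013) and Liu et al. (2022). Block et al. (2023) use random perturbations to handle discontinuities in piecewise affine systems whose states are observed.

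### 1.3. Contributions

First, we determine how many plans replace feedback for affine agents with Gaussian noise. Theorem 1 shows that $O((d\log T)^{3/2}/\varepsilon)$ plans reproduce any policy, with no prior and no observability or excitation condition. Theorem 2 gives a matching lower bound in the range stated in the abstract. The lower bound holds for a single loss, and even if plans may be interrupted at any time.

Second, Theorem 3 gives a polylogarithmic bound for contracting, observable agents with discontinuous responses to goals, under Gaussian or Laplace noise, provided the policy randomizes its goals. Proposition 3 shows that some restriction on the policy is necessary.

Third, Theorem 4 shows that under independent priors and a shared budget, the number of plans per agent need not grow with the population.

These results convert a given policy. They do not compute an optimal one.

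### 1.4. Outline

Section 2 describes the models. Sections 3 and 4 treat affine and goal-driven agents. Section 5 considers multiple agents, and Section 6 verifies our assumptions for the weight loss model.

## 2. Behavioral Models and Treatment Plans

Let $\xi$ collect the agent's initial states and constant parameters. After scaling, it belongs to a known compact subset $\Xi$ of the Euclidean unit ball of $\mathbb R^d$. In periods $t=1,\dots,T$, where $T\ge3$, the coordinator provides an incentive $\pi_t$, the agent takes the decision that maximizes its current utility, and the states evolve by known deterministic rules. The trajectory is therefore a known function of $\xi$ and the incentives. The coordinator measures
$$y_t=m_t(\xi;\pi_1,\dots,\pi_t)+\omega_t\in\mathbb R^p .$$
We usually write just $m_t(\xi)$. All spaces are standard Borel and all maps are measurable.

**Assumption 1.** The coordinates of the $\omega_t$ are independent with common density $f$, which is either standard Gaussian or the Laplace density $e^{-|\omega|}/2$.

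Any known noise scale can be absorbed into $m_t$.

A *policy* specifies the law of $\pi_t$ given the history $(\pi_s,y_s)_{s<t}$. If only some incentive sequences are feasible, the policy must respect this whatever the measurements are. We write $P_\xi$ for the law of its history.

A *plan* lists the incentives for a stated number of upcoming periods. A *$K$-plan policy* covers the horizon with at most $K$ consecutive plans, and receives the measurements from a plan only after that plan has ended. Each plan, including its length, may depend on earlier measurements and on randomization.

**Definition 1.** One policy *$\varepsilon$-reproduces* another if, for every $\xi\in\Xi$, their laws of $(\pi_1,\dots,\pi_T)$ are within total variation distance $\varepsilon$.

In that case the expected losses differ by at most $\varepsilon$ for every $\xi$ and every $[0,1]$-valued function of the true states, decisions, and incentives.

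**Assumption 2 (affine agent).** We have $m_t(\xi)=\Phi_t\xi+c_t$, where $\Phi_t$ and $c_t$ are known functions of $\pi_1,\dots,\pi_t$, and $\|\Phi_t\|_{\rm op}\le B$ for some $B\ge1$.

This covers linear dynamics with an unconstrained quadratic utility, when the response to $\xi$ stays bounded. The dependence on past incentives is arbitrary.

**Assumption 3 (goal-driven agent).** The incentive $\pi_t=(g_t,a_t)$ consists of a goal $g_t\in\mathbb R$ and another input $a_t$. A finite-dimensional hidden state satisfies $h_1=D_0\xi$ and
$$h_{t+1}=F(h_t,\pi_t)+D_t\xi+\mathbf 1\{g_t\le e_0\cdot h_t\}\,\Gamma\xi,\qquad m_t=O(h_t,\pi_t).$$
Moreover, for a fixed norm $\|\cdot\|$:

(a) The matrix $D_t$ is a known, uniformly bounded function of $(\pi_1,\dots,\pi_{t-1},a_t)$. All states lie in a fixed compact set $\mathcal H$, and $\|\Gamma\xi\|\ge\mu_0>0$ on $\Xi$.

(b) For each $\pi=(g,a)$, the maps $F(\cdot,\pi)$ and $O(\cdot,\pi)$ are continuous on the whole space. They are affine on each cell cut out by the hyperplanes $e_i\cdot h=g$, where $e_0,e_1,\dots$ are finitely many fixed nonzero vectors. The map $F$ is $\gamma$-Lipschitz in $h$ for a fixed $\gamma\in(0,1)$, and $O$ is uniformly Lipschitz in $h$.

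(c) There are $c_0>0$ and a bounded open interval $\mathcal I\supset e_0\cdot\mathcal H$ such that, for all $a$ and all $h,h'\in\mathcal H$,
$$\int_{\mathcal I}|O(h,g,a)-O(h',g,a)|^2\,dg\ge c_0\|h-h'\|^2 .$$

The indicator is the effect of meeting the goal. It is not observed, and the size of its effect is unknown. Part (c) is an observability condition on $h_t$. It does not require $\xi$ to be identifiable.

**Assumption 4 (dithered policy).** Given the history and $a_t$, the goal $g_t$ has a density that is at most $\bar q$ everywhere and at least $q>0$ on $\mathcal I$.

This is a quantitative form of the input noise that Mintz et al. (2017) suggest for excitation. It holds if a bounded nominal goal, computed in any way, is perturbed by Gaussian noise of any fixed variance.

## 3. Planning for an Affine Agent

In this section the noise is Gaussian, Assumption 2 holds, and $L=d\log(TB)\ge1$.

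### 3.1. Gaussian Rehearsal Algorithm (GRA)

A *reserve* is a vector $R\sim N(J\xi,J)$ together with the known matrix $J\succ0$. To *deposit* an independent measurement $y_s$, we add $\Phi_s^\top(y_s-c_s)$ to $R$ and $\Phi_s^\top\Phi_s$ to $J$. The result is again a reserve. The reverse operation is a *withdrawal*.

**Lemma 1.** Let $(R,J)$ be a reserve and suppose $J'=J-\Psi^\top\Psi\succ0$. With $\zeta$ an independent standard Gaussian vector, put
$$z=\Psi J^{-1}R+(I-\Psi J^{-1}\Psi^\top)^{1/2}\zeta,\qquad R'=R-\Psi^\top z .$$
Then $z\sim N(\Psi\xi,I)$ and $R'\sim N(J'\xi,J')$ are independent.

*Proof:* The pair is jointly Gaussian with the stated means. We have $\operatorname{Cov}(z)=I$ and $\operatorname{Cov}(z,R)=\Psi$. Hence $\operatorname{Cov}(z,R')=0$ and $\operatorname{Cov}(R')=J'$. ∎

The algorithm runs the given policy on a *rehearsed history* $(\pi_s,\tilde y_s)$. It withdraws slightly less information than a measurement contains and fills the gap with a prediction, so that the reserve grows. The prediction uses
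$$V_t=I+\sum_{s\le t}\Phi_s^\top\Phi_s,\qquad \hat\xi_t=V_t^{-1}\sum_{s\le t}\Phi_s^\top(\tilde y_s-c_s).$$
Put $U_t=\Phi_tV_{t-1}^{-1}\Phi_t^\top$, and call period $t$ *regular* if $U_t\preceq I$.

**Algorithm 1 (GRA).** Set $\eta=\varepsilon/(9\sqrt L)$ and $J=T^{-4}I$, draw $R\sim N(0,J)$, and open an empty plan. For $t=1,\dots,T$:

1. Draw $\pi_t$ from the policy, given the rehearsed history, and append it to the plan.
2. Set $\rho_t=1-\eta$ if $t$ is regular, and $\rho_t=1$ otherwise.
3. If $J-\rho_t^2\Phi_t^\top\Phi_t$ is not positive definite, or if $t=T$, issue the plan. When it ends, deposit all its real measurements and open a new plan.
4. Withdraw $z_t$ using $\Psi=\rho_t\Phi_t$. Set $\tilde y_t=c_t+z_t+(1-\rho_t)\Phi_t\hat\xi_{t-1}$.

Step 4 is always possible, because any deposit in Step 3 includes period $t$. The issued incentives are always feasible, because the policy generated them.

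**Theorem 1.** Suppose Assumption 2 holds and the noise is Gaussian. For every policy and every $\varepsilon\in(0,1]$, GRA issues at most $31L^{3/2}/\varepsilon$ plans. For every $\xi\in\Xi$ and every bounded loss $\ell(\xi,\pi_1,\dots,\pi_T)$,
$$\big|\mathbb E_{\rm GRA}\,\ell-\mathbb E_{P_\xi}\ell\big|\le\varepsilon\sqrt{\operatorname{Var}_{P_\xi}\ell}+\frac{\sup\ell-\inf\ell}{2T^2}.\tag{1}$$
In particular, every policy can be $\varepsilon$-reproduced with at most $31L^{3/2}/\varepsilon$ plans.

*Proof:* We first count plans. Since
$$\sum_t\log\det(I+U_t)=\log\det V_T\le d\log(1+TB^2)\le2L,$$
at most $3L$ periods are not regular. Consider a plan, other than the last, whose periods are all regular. Let $J$ be the reserve matrix at the start of its rehearsal, and let $W=\sum\Phi_s^\top\Phi_s$ over its periods. Write $\rho=1-\eta$.

The plan ended because $J-\rho^2W$ is not positive definite, so $J^{-1/2}WJ^{-1/2}$ has an eigenvalue of at least $\rho^{-2}$. The next rehearsal starts with $J+(1-\rho^2)W$. The determinant has therefore grown by a factor of at least
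$$1+(1-\rho^2)\rho^{-2}=\rho^{-2}\ge e^{2\eta}.$$
No plan decreases this determinant, and its logarithm grows in total by at most $d\log(1+T^5B^2)\le6L$. So there are at most $1+3L+3L/\eta\le31L^{3/2}/\varepsilon$ plans.

Next we find the law of the rehearsed history. Replace the initial draw of $R$ by $N(J\xi,J)$. This changes the law of the entire run by at most $\frac12(\xi^\top J\xi)^{1/2}\le T^{-2}/2$ in total variation. Let $Q$ be the law of the rehearsed history after this replacement.

The matrices $J$ and the ends of the plans are functions of the rehearsed history. We claim that after every step, conditionally on the rehearsed history so far, $R\sim N(J\xi,J)$. Step 1 preserves this because it uses only that history and fresh randomness. Step 3 preserves it because the agent received exactly the rehearsed incentives, and the noise in the deposited measurements has not been used before. Step 4 preserves it by the independence in Lemma 1. Consequently, under $Q$ the conditional law of $\tilde y_t$ is
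$$N\big(m_t(\xi)+(1-\rho_t)e_t,\ I\big),\qquad e_t=\Phi_t(\hat\xi_{t-1}-\xi).$$
With sums over regular periods, put $M=\sum e_t\cdot\omega_t$ and $S=\sum|e_t|^2$. Then $dQ/dP_\xi=\exp(\eta M-\eta^2S/2)$. Taking expectations under $P_\xi$, the Cauchy–Schwarz inequality and the Gaussian exponential martingale give
$$\mathbb E\,(dQ/dP_\xi)^2\le\big(\mathbb E\,e^{4\eta M-8\eta^2S}\big)^{1/2}\big(\mathbb E\,e^{6\eta^2S}\big)^{1/2}=\big(\mathbb E\,e^{6\eta^2S}\big)^{1/2}.\tag{2}$$

It remains to control $S$ under $P_\xi$. Let $p_t$ be the true conditional density of $y_t$. Let $q_t$ be the density of $N(c_t+\Phi_t\hat\xi_{t-1},I+U_t)$, which is the predictive density under a $N(0,I)$ prior. Write $\mathrm{SSE}(\zeta)=\sum_t|y_t-m_t(\zeta)|^2$. Evaluating the Gaussian integral over the prior gives, on every path,
$$\prod_t\frac{q_t(y_t)}{p_t(y_t)}=(\det V_T)^{-1/2}\exp\Big(\tfrac12\mathrm{SSE}(\xi)-\tfrac12\min_\zeta\{|\zeta|^2+\mathrm{SSE}(\zeta)\}\Big)\ge e^{-3L/2}.$$
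The affinity $\alpha_t=\int\sqrt{p_tq_t}$ is at most $\exp(-e_t^\top(I+U_t/2)^{-1}e_t/8)$. In a regular period this is at most $e^{-|e_t|^2/12}$. The product $\prod_t\alpha_t^{-1}\sqrt{q_t/p_t}$ has mean one, so $\mathbb E\,e^{S/12}\le e^{3L/4}$.

Since $72\eta^2\le1$, Jensen's inequality and (2) yield
$$\chi^2(Q\,\|\,P_\xi)\le e^{27\eta^2L}-1=e^{\varepsilon^2/3}-1\le\varepsilon^2 .$$
Inequality (1) now follows from Cauchy–Schwarz. Applied to indicators, it gives $\varepsilon$-reproduction when $\varepsilon\ge T^{-2}$. For smaller $\varepsilon$, the stated number of plans exceeds $T$ and we use the policy itself. ∎

### 3.2. Optimality of GRA

The exponent $3/2$ has a simple explanation. The coordinator learns each of $d$ unknowns at about $\log T$ scales. With $K$ plans, its information is out of date by a fraction of about $L/K$ at each scale. The accumulated error $L^2/K$ must be small compared with random fluctuations of size $\sqrt L$.

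We make this precise for a more powerful coordinator. An *interruptible $K$-plan policy* sees each measurement immediately. It always has a plan in force for the remaining horizon, and may replace it at the start of any period, using at most $K$ plans in total.

**Theorem 2.** There are absolute constants $c,C,T_0>0$ with the following property. Let $T\ge T_0$ and $d\le T^{1/4}$. There are an affine agent with $B=1$ and Gaussian noise, a prior on the unit ball, and a $[0,1]$-valued loss such that, for every $K$, the Bayes loss of every interruptible $K$-plan policy exceeds the infimum over all policies by at least
$$c\min\{1,L^{3/2}/K\}-C/\sqrt L .$$
Hence $\Omega(L^{3/2}/\varepsilon)$ plans are necessary whenever $L^{-1/2}\le\varepsilon\le\varepsilon_0$, for an absolute constant $\varepsilon_0>0$.

*Proof:* Use $d$ stages of $n=\lfloor T/d\rfloor$ periods, and ignore any remaining periods. Incentives lie in $[-1,1]$. In stage $j$ the agent maximizes $-|u-(\xi_j,\pi_t)|^2$ and only the first coordinate of its decision is measured, so $m_t=\xi_j$. Let $S$ be the sum of $(\pi_t-\xi_j)^2$ over all stages and periods. Put
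$$n_0=\lceil\sqrt T\rceil,\qquad n_1=n_0+n-1,\qquad\Lambda=d\sum_{k=n_0}^{n_1}\frac1k .$$
For large $T$ we have $L/5\le\Lambda\le L$. The loss $\ell(S)$ is $\frac12+(S-\Lambda)/(10\sqrt\Lambda)$, clipped to $[0,1]$.

We work with the prior $N(0,I/n_0)$. Conditioning it on the unit ball changes any expected loss by at most $d/n_0\le T^{-1/4}=O(L^{-1/2})$.

Index the periods within a stage by $k=n_0,\dots,n_1$, and let $\mu_k$ be the posterior mean of $\xi_j$ at the start of period $k$. Put $\Delta_k=\mu_{k+1}-\mu_k$ for $k<n_1$, and $\Delta_{n_1}=\xi_j-\mu_{n_1}$. These variables are centered Gaussians, independent of the past, with variances $1/(k(k+1))$ and $1/n_1$ respectively. We may reveal $\xi_j$ to the coordinator at the end of its stage.

The errors $\xi_j-\mu_k=\sum_{l\ge k}\Delta_l$ have covariances $1/\max(k,k')$. Hence $S^*=\sum(\xi_j-\mu_k)^2$, summed over all stages, has mean $\Lambda$ and variance $2d\sum_{k,k'}\max(k,k')^{-2}\le4\Lambda$. Therefore
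$$\mathbb P\big(|S^*-\Lambda|\le4\sqrt\Lambda\big)\ge3/4.\tag{3}$$
The policy that plays $\mu_k$, clipped to $[-1,1]$, has $S\le S^*$ whenever $|\xi|\le1$.

For an arbitrary policy, let $b_k=\pi_k-\mu_k$. Summing over all stages, put $D=\sum b_k^2$ and $X=\sum b_k(\xi_j-\mu_k)$, so that $S=S^*+D-2X$. Each stage contributes $\sum_l\Delta_l\sum_{k\le l}b_k$ to $X$. This is a martingale with conditionally Gaussian increments, and by Hardy's inequality its predictable quadratic variation is
$$\sum_{l<n_1}\frac{(\sum_{k\le l}b_k)^2}{l(l+1)}+\frac{(\sum_kb_k)^2}{n_1}\le5\sum_kb_k^2 .$$
Thus $\mathbb E\,e^{X/10-D/40}\le1$. Setting $Z=(2X-D/2)_+$, we obtain
$$S\ge S^*+D/2-Z,\qquad\mathbb EZ\le20.\tag{4}$$

Now consider an interruptible $K$-plan policy. We may assume $\Lambda\le K\le\Lambda^2$, since a smaller $K$ can be increased and the claim for a larger $K$ is trivial when $C$ is large enough. Let $\eta=\Lambda/(32K)$, so that $\eta\le1/32$ and, for large $T$, $\eta n_0\ge2$.

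Divide each stage into consecutive blocks, where a block starting at $k$ has length $s=\lceil\eta k\rceil\le2\eta k$. Each block contributes at most $2\eta$ to $\Lambda$. So the number $M$ of complete blocks is at least $\Lambda/(2\eta)-d\ge8K$.

Condition on the start of a complete block, including the plan $(\bar\pi_l)$ in force in its first period. The sum of $\mu_l-\bar\pi_l$ over the block is Gaussian, with variance at least
$$\frac1{4k^2}\sum_{i=1}^{s-1}i^2\ge\frac{s^3}{32k^2}.$$
Whatever its mean, its absolute value exceeds half its standard deviation with probability at least $1/2$. On that event, Cauchy–Schwarz gives $\sum_l(\mu_l-\bar\pi_l)^2\ge\eta^2/128$.

The number of blocks where this inequality holds stochastically dominates $\mathrm{Bin}(M,1/2)$. So it is at least $M/4\ge2K$ with probability at least $3/4$. At most $K$ blocks are interrupted. Hence
$$\mathbb P\big(D\ge2^{-17}\Lambda^2/K\big)\ge3/4.\tag{5}$$
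The events in (3) and (5) hold together with probability at least $1/2$. The loss is nondecreasing and $1/(10\sqrt\Lambda)$-Lipschitz, and it is linear within $5\sqrt\Lambda$ of $\Lambda$. Therefore (4) gives
$$\mathbb E\,\ell(S)\ge\mathbb E\,\ell(S^*)+\tfrac1{20}\min\{1,2^{-18}\Lambda^{3/2}/K\}-2/\sqrt\Lambda .\qquad∎$$

## 4. Planning for a Goal-Driven Agent

GRA relies on a $d$-dimensional sufficient statistic, and either Laplace noise or a hidden jump destroys it. We first extend rehearsal to agents that are approximately affine in most periods. We then show that dithering gives goal-driven agents this property.

In this section $\lambda=\log(T/\varepsilon)\ge1$. The constants $c,C$, and those implicit in $\lesssim$, may depend on the dimensions and on the constants in Assumptions 1–4. They do not depend on $T$ or $\varepsilon$.

Write $H^2=1-\int\sqrt{pq}$ for the squared Hellinger distance. We use two elementary facts about processes generated step by step.

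**(H1)** If the values of $H^2$ between the conditional laws of two processes sum to at most $h$ on every path, their total variation distance is at most $\sqrt{2h}$. Indeed, backward induction shows that their affinity is at least $1-h$.

**(H2)** If both processes are abandoned according to the same stopping rule, their original distance is at most the distance between the stopped versions plus the probability that the first is abandoned.

### 4.1. Local Rehearsal Algorithm (LRA)

A *local model* assigns to each history $(\pi_1,y_1,\dots,y_{t-1},\pi_t)$ a vector $m_t^\circ$, a matrix $\Phi_t$ of norm at most $C$, a point $\xi_t^\circ\in\Xi$, and a number $\sigma_t\ge0$. Write $\delta_t=\Phi_t(\xi-\xi_t^\circ)$. The model is *$G$-valid at $\xi$* along a history if, for all $t$,
$$|m_t(\xi)-m_t^\circ-\delta_t|\le\sigma_t,\qquad|\delta_t|^2\le\sigma_t,\qquad\sum_{s\le t}\sigma_s\le G.\tag{6}$$

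Let $\psi(\omega)=\omega$ for Gaussian noise and $\psi(\omega)=\operatorname{sign}\omega$ for Laplace noise. Let $f_\delta$ be the density proportional to $fe^{\delta\psi}$. For $\delta$ in any bounded range,
$$c\delta^2\le H^2\big(f(\cdot-\delta),f\big)\le\delta^2/8,\qquad H^2\big(f(\cdot-\delta),f_\delta\big)\lesssim|\delta|^3.\tag{7}$$
The first pair of bounds follows from the affinities $e^{-\delta^2/8}$ and $(1+|\delta|/2)e^{-|\delta|/2}$. The last distance is zero for Gaussian noise. For Laplace noise, the ratio of the two densities is $1+O(\delta)$ between $0$ and $\delta$, and equals $\cosh\delta$ elsewhere.

**Lemma 2.** Let $J'\succ0$ and $J=J'+\phi\phi^\top$. Suppose that $x=\phi^\top J'^{-1}\phi\le1$ and that $\delta=\phi\cdot(\xi-\xi^\circ)$ satisfies $|\delta|\le1$. Let $R'\sim N(J'\xi,J')$ and $\omega\sim f_\delta$ be independent, and put
$$R=R'+\phi\,\big(\psi(\omega)+\phi\cdot\xi^\circ\big).\tag{8}$$
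Then the law of $R$ is within total variation $C(x^{3/2}+|\delta|^3)$ of $N(J\xi,J)$. Moreover, the conditional law of $(R',\omega)$ given $R$ does not depend on $\xi$.

*Proof:* Replacing $s=\psi(\omega)$ by $s'\sim N(\delta,1)$ gives exactly $N(J\xi,J)$. This settles the first claim for Gaussian noise. For Laplace noise, whitening $R'$ reduces the comparison to $Z+\sqrt x\,s$ against $Z+\sqrt x\,s'$, with $Z$ standard normal. The first three derivatives of the normal density are integrable, so Taylor's formula bounds the distance by a constant times
$$\sqrt x\,|\mathbb Es-\mathbb Es'|+x\,|\mathbb Es^2-\mathbb Es'^2|+x^{3/2}(\mathbb E|s|^3+\mathbb E|s'|^3).$$
Here $\mathbb Es=\tanh\delta$ and $s^2=1$, which gives the stated bound.

The joint density of $(R',\omega)$ depends on $\xi$ only through the factor $e^{\xi\cdot R}$ and a normalizing constant. So $R$ is sufficient, which is the second claim. ∎

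A deposit now means the operation (8). A withdrawal means sampling $(R',\omega)$ from the conditional law in Lemma 2. If it is applied to $R\sim N(J\xi,J)$, its output is within the same distance of $N(J'\xi,J')\otimes f_\delta$. Vector measurements are handled one row of $\Phi_t$ at a time.

Define $V_t$ as before, and let $x_t=\operatorname{tr}(\Phi_tV_t^{-1}\Phi_t^\top)$. Then $\sum_tx_t\le\log\det V_T\lesssim\lambda$.

**Algorithm 2 (LRA).** For a small constant $c_1$, set $\kappa=c_1\varepsilon^2/G$ and $\tau=c_1^2\varepsilon^2\kappa^3/\lambda^2$. Set $J=\kappa I$, draw $R\sim N(0,J)$, and open an empty plan. For $t=1,\dots,T$:

1. Draw $\pi_t$ from the policy and evaluate the local model, both on the rehearsed history. Append $\pi_t$ to the plan. If $\sum_{s\le t}\sigma_s>G$, extend the plan feasibly to period $T$, issue it, and stop.
2. Add an independent $N(\kappa\Phi_t^\top\Phi_t\xi_t^\circ,\kappa\Phi_t^\top\Phi_t)$ vector to $R$, and add $\kappa\Phi_t^\top\Phi_t$ to $J$.
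3. If $\sigma_t\le\kappa^2$, $x_t\le\tau$, and $J-\Phi_t^\top\Phi_t\succeq\kappa V_t/2$, call $t$ *covered*. Withdraw a vector $\tilde\omega_t$ using $(\Phi_t,\xi_t^\circ)$, and set $\tilde y_t=m_t^\circ+\tilde\omega_t$.
4. Otherwise, issue the plan. For each of its covered periods $s$, deposit $y_s-m_s^\circ$ using $(\Phi_s,\xi_s^\circ)$. Set $\tilde y_t=y_t$ and open a new plan.

At the end, issue any remaining plan.

**Proposition 1.** Let Assumption 1 hold and let $G\ge\lambda$. Suppose a policy has a local model that, for every $\xi\in\Xi$, is $G$-valid with $P_\xi$-probability at least $1-\varepsilon/2$. Then LRA $\varepsilon$-reproduces the policy with at most $C\lambda^3G^3/\varepsilon^8$ plans.

*Proof:* After Step 2 and after each subsequent operation we have $J\succeq\kappa V_t/2$. After Step 4 we have $J=\kappa V_t$. The first test in Step 3 fails at most $G/\kappa^2$ times, and the second at most $C\lambda/\tau$ times. If the third fails and the preceding plan ended at $s$, then $V_t-V_s\not\preceq\kappa V_t/2$. This implies $\det V_t\ge(1+\kappa/2)\det V_s$, so it happens at most $C\lambda/\kappa$ times. These three bounds give the plan count.

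Fix $\xi$. Abandon each process below as soon as (6) fails on the history shown to the policy. By (H2), it suffices to show that the stopped laws $P$ of the policy's history and $Q$ of the rehearsed history are within $\varepsilon/2$.

Whether a period is covered is a function of that history. Define $P'$ and $Q'$ by changing the real measurement in each covered period to $m_t^\circ+\omega$, where the coordinates of $\omega$ are independent with densities $f_{\delta_{t,i}}$. For $Q'$, also give the initial reserve mean $\kappa\xi$, and replace $\xi_t^\circ$ by $\xi$ in Step 2.

By (6) and (7), changing a covered measurement costs $H^2\lesssim\sigma_t^2+\sigma_t^{3/2}\lesssim\kappa\sigma_t$. Changing Step 2 costs at most $\kappa|\delta_t|^2/8\le\kappa\sigma_t/8$, and changing the initial reserve costs at most $\kappa/8$. Hence (H1) gives
$$\mathrm{TV}(P,P')+\mathrm{TV}(Q,Q')\lesssim\sqrt{\kappa G}=\sqrt{c_1}\,\varepsilon .$$

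To compare $Q'$ with $P'$, define a reference law at each step. Under it, the history is distributed as under $P'$, and given the history $R\sim N(J\xi,J)$. We may regard each real measurement as drawn when it is first used.

Drawing $\pi_t$, performing the modified Step 2, and setting $\tilde y_t=y_t$ each carry one reference law exactly to the next. By Lemma 2, the withdrawal for a covered period $s$ does so with conditional error at most $C((x_s/\kappa)^{3/2}+\sigma_s^{3/2})$. The same is true of its later deposit, because $J\succeq\kappa V_s/2$ at both times.

Applying a common transition cannot increase total variation, so these errors add. Each covered period is withdrawn once and deposited at most once. Therefore
$$\mathrm{TV}(P',Q')\lesssim\mathbb E_{P'}\sum_{s\text{ covered}}\big((x_s/\kappa)^{3/2}+\sigma_s^{3/2}\big)\lesssim\sqrt\tau\,\lambda\kappa^{-3/2}+\kappa G\lesssim c_1\varepsilon .$$
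Taking $c_1$ small completes the proof. ∎

### 4.2. Constructing Local Models

We use the following standard consequence of Ville's inequality. Let $Z_t\in[0,C]$ be adapted, with conditional means $\bar Z_t$. With probability at least $1-2e^{-u}$, simultaneously for all $t$,
$$\sum_{s\le t}Z_s\le2\sum_{s\le t}\bar Z_s+Cu,\qquad\sum_{s\le t}\bar Z_s\le2\sum_{s\le t}Z_s+2Cu.\tag{9}$$
We also need a deterministic bound on widths.

**Lemma 3.** Let $\mathcal S_1\supseteq\mathcal S_2\supseteq\cdots$ be finite nonempty sets of vectors of norm at most $C$. Let $|\phi_t|\le C$, $j\in\{1,2\}$, and $\beta\ge1$. If $\sum_{s<t}|\phi_s\cdot v|^j\le\beta$ for all $t$ and all $v\in\mathcal S_t$, then
$$\sum_{t\le T}\max_{v\in\mathcal S_t}|\phi_t\cdot v|^j\lesssim\beta\log T .$$

*Proof:* Let $z_t=\max_{\mathcal S_t}|\phi_t\cdot v|$, and discard the periods with $z_t^j<1/T$. Put $\phi_t'=z_t^{j/2-1}\phi_t$ and $W_t=I+\sum_{s<t}\phi_s'\phi_s'^\top$. For $v\in\mathcal S_t$ and $s<t$, nesting gives $(\phi_s'\cdot v)^2\le|\phi_s\cdot v|^j$. Thus $v^\top W_tv\lesssim\beta$, and
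$$z_t^j=\max_{\mathcal S_t}(\phi_t'\cdot v)^2\lesssim\beta\min\{1,\phi_t'^\top W_t^{-1}\phi_t'\}\le2\beta\log\frac{\det W_{t+1}}{\det W_t}.$$
Sum over $t$ and use $|\phi_t'|\lesssim\sqrt T$. ∎

The difficulty in the next result is that uncertainty feeds on itself. When it is unclear whether a goal was met, the state becomes uncertain, and this makes later goals unclear as well.

**Proposition 2.** Let Assumption 1 hold, together with either Assumption 2 or Assumptions 3 and 4. Then the hypothesis of Proposition 1 holds with $G=C\lambda^4$.

*Proof:* Let $\Xi'\subseteq\Xi$ be a net of mesh $\alpha=c\varepsilon/T$ with $\log|\Xi'|\lesssim\lambda$. Suppose first that the true parameter $\xi^*$ belongs to $\Xi'$. We write $\Delta$ for the difference between a quantity under $\xi$ and under $\xi^*$, for the same incentives. We apply (9) a bounded number of times with $u=C\lambda$, taking a union over $\Xi'$ where needed. The constants can be chosen so that all the bounds below hold together with probability at least $1-\varepsilon/4$.

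*Step 1: confidence sets.* Let $\mathrm{LR}_t(\xi)$ be the likelihood ratio of $\xi$ to $\xi^*$ through period $t$. Its square root, divided by the product of the conditional affinities, is a martingale of mean one. Ville's inequality and (7) give
$$\log\mathrm{LR}_t(\xi)\le2u-c\sum_{s\le t}|\Delta m_s|^2\qquad\text{for all }t\text{ and all }\xi\in\Xi'.$$
Set $\mathcal C_1=\Xi'$. Let $\mathcal C_{t+1}$ contain the points of $\mathcal C_t$ whose log-likelihood through period $t$ is within $2u$ of the maximum over $\mathcal C_t$. Then $\xi^*\in\mathcal C_t$ for all $t$, and
$$\sum_{s<t}|\Delta m_s|^2\lesssim\lambda\qquad\text{for }\xi\in\mathcal C_t.\tag{10}$$
Let $\xi_t^\circ$ be the first point of $\mathcal C_t$ in a fixed ordering.

For an affine agent, take $m_t^\circ=m_t(\xi_t^\circ)$ and $\sigma_t=\max_{\xi\in\mathcal C_t}|\Phi_t(\xi-\xi_t^\circ)|^2$. Lemma 3, applied to each row and to the sets $\mathcal C_t-\xi^*$, gives $\sum\sigma_t\lesssim\lambda^2$. We then go directly to Step 6.

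In Steps 2–5 the agent is goal-driven. Conditional probabilities for period $t$ are taken after $a_t$ is chosen and before $g_t$ is drawn.

*Step 2: consequences of dithering.* Let $\xi\in\mathcal C_t$. Assumptions 3(c) and 4, together with (9) and (10), give $\sum_{s\le t}\|\Delta h_s\|^2\lesssim\lambda$. Here the term $s=t$ is bounded because $\mathcal H$ is bounded.

With conditional probability at least $c$, the goal $g_s$ lies above $e_0\cdot\mathcal H$. In that case $\|D_s\Delta\xi\|\le\|\Delta h_{s+1}\|+\|\Delta h_s\|$. With conditional probability at least $c$ it lies below $e_0\cdot\mathcal H$, and then the same bound holds for $(D_s+\Gamma)\Delta\xi$. Applying (9) to $\|\Delta h_{s+1}\|^2+\|\Delta h_s\|^2$ gives
$$\sum_{s<t}\big(\|D_s\Delta\xi\|^2+\|\Gamma\Delta\xi\|^2\big)\lesssim\lambda.\tag{11}$$

If $\xi$ and $\xi^*$ disagree about whether goal $s$ is met, then
$$\mu_0\le\|\Delta h_{s+1}\|+\|\Delta h_s\|+\|D_s\Delta\xi\|.$$
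So they disagree at most $C\lambda$ times before $t$. The conditional probability of a disagreement is at least $q|e_0\cdot\Delta h_s|$. Thus (9) gives a bound on first powers:
$$\sum_{s<t}|e_0\cdot\Delta h_s|\lesssim\lambda.\tag{12}$$

*Step 3: the local model.* Define
$$w_t=\operatorname{diam}h_t(\mathcal C_t),\qquad b_t=\max_{\xi,\xi'\in\mathcal C_t}\big(\|D_t(\xi-\xi')\|+\|\Gamma(\xi-\xi')\|\big).$$
By (11) and Lemma 3, $\sum b_t^2\lesssim\lambda^2$.

Call $t$ a *cut*, and set $X_t=1$, if the points of $\mathcal C_t$ disagree about whether goal $t$ is met. Otherwise set $X_t=0$. Put $X_0=1$ and $N=\sum_{t=0}^TX_t$. Contraction gives $w_{t+1}\le\gamma w_t+b_t+CX_t$. Hence
$$w_t\le\bar b_t+C\sum_{0\le s<t}\gamma^{t-1-s}X_s,\qquad\bar b_t=\sum_{1\le s<t}\gamma^{t-1-s}b_s.\tag{13}$$
In particular, $\sum\bar b_t^2\lesssim\lambda^2$ and $\sum w_t^2\lesssim\lambda^2+N$.

Let $Y_t$ indicate that one of the hyperplanes $e_i\cdot h=g_t$ meets the convex hull of $h_t(\mathcal C_t)$. Then $X_t\le Y_t$, and the conditional mean of $Y_t$ is at most $Cw_t$.

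Choose a closed full-dimensional cell containing $h_t(\xi_t^\circ)$. Let $F_t$ and $O_t$ be the affine maps that agree with $F(\cdot,\pi_t)$ and $O(\cdot,\pi_t)$ on it. Define affine maps $A_t$ by $A_1(\xi)=D_0\xi$ and
$$A_{t+1}(\xi)=F_t(A_t(\xi))+D_t\xi+\mathbf 1\{g_t\le e_0\cdot h_t(\xi_t^\circ)\}\,\Gamma\xi .$$
Their linear parts $M_t$ are uniformly bounded, because each $F_t$ is $\gamma$-Lipschitz. The errors $r_t=\max_{\xi\in\mathcal C_t}\|h_t(\xi)-A_t(\xi)\|$ satisfy $r_1=0$ and
$$r_{t+1}\le\gamma r_t+2w_tY_t+CX_t.\tag{14}$$

Let $\Phi_t$ be the linear part of $O_t\circ A_t$, and let $m_t^\circ=O_t(A_t(\xi_t^\circ))$. At $\xi^*$, the residual in (6) is at most $C(r_t+w_tY_t)$, and $|\delta_t|\lesssim\min\{1,w_t+r_t\}$. So we may take $\sigma_t=C(r_t+w_tY_t+w_t^2)$. By (14) and (9),
$$\sum_t\sigma_t\lesssim N+\sum_tw_tY_t+\sum_tw_t^2\lesssim\lambda^2+N.\tag{15}$$
It remains to show that $N\lesssim\lambda^4$.

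*Step 4: cuts after a quiet interval.* Let $k=\lceil C\lambda\rceil$, with $C$ large enough that $\sum_{j\ge k}j\gamma^j\le1/T$. Call $t$ *clean* if $t>k$ and none of the preceding $k$ periods is a cut.

Unroll (14) and substitute (13). At a clean period, all terms involving the $X_s$ total at most $C/T$. Using (9) and Cauchy–Schwarz,
$$\sum_{t\text{ clean}}r_t\lesssim1+\sum_t\bar b_tY_t\lesssim\lambda+\sum_t\bar b_tw_t\lesssim\lambda^2+\lambda\sqrt N .$$
Together with (12), this shows that every $\xi\in\mathcal C_t$ satisfies
$$\sum_{s<t,\ s\text{ clean}}|e_0\cdot M_s\Delta\xi|\lesssim\lambda^2+\lambda\sqrt N .$$
The conditional probability of a cut at $t$ is at most $C(\max_{\xi\in\mathcal C_t}|e_0\cdot M_t\Delta\xi|+r_t)$. Apply Lemma 3 with $j=1$ to the clean periods, and then (9). We find that the number of clean cuts is at most $C(\lambda^3+\lambda^2\sqrt N)$.

*Step 5: the remaining cuts.* Call $t$ *wide* if $b_t>1/k$. This is known before $g_t$ is drawn. There are at most $k^2\sum b_t^2\lesssim\lambda^4$ wide periods.

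Given a cut at $s$, let $s'$ be the earliest of the next wide period, $s+k+1$, and $T+1$. Call the cut *final* if there is no cut strictly between $s$ and $s'$.

If $s<t<s'$ and no cut has occurred since $s$, then $w_t\lesssim\gamma^{t-s-1}+1/k$. Also, a cut always has conditional probability at most $1-c$, because the goal may lie above $e_0\cdot\mathcal H$. So, given the history through $s$, the cut at $s$ is final with probability at least
$$\prod_{j=0}^{k-1}\max\{c,\ 1-C\gamma^j-C/k\}\ge c'>0,$$
where $c'$ does not depend on $k$.

Whether a cut is final is known by the next cut or the end of the horizon. We can therefore apply (9) along the sequence of cuts, which gives $N\lesssim\lambda+\#\{\text{final cuts}\}$.

A final cut is either the last cut, or is followed by a clean cut, or is followed by a wide period no later than the next cut. Distinct final cuts account for distinct clean cuts and distinct wide periods. Hence
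$$N\lesssim\lambda^4+\lambda^2\sqrt N .$$
This gives $N\lesssim\lambda^4$, and (15) gives $\sum\sigma_t\lesssim\lambda^4$.

*Step 6: parameters outside the net.* Let $\xi\in\Xi$, and take $\xi^*\in\Xi'$ within $\alpha$ of it. For a goal-driven agent, contraction gives $\|\Delta h_t\|\lesssim\alpha$ until the two parameters first disagree about a goal. By Assumption 4, a disagreement ever occurs with probability at most $CT\alpha$.

So for either kind of agent, $|\Delta m_t|\lesssim\alpha$ for all $t$, except with $P_{\xi^*}$-probability at most $CT\alpha$. By (H1) and (H2), $\mathrm{TV}(P_{\xi^*},P_\xi)\lesssim T\alpha$. Replace $\sigma_t$ by $2\sigma_t+C/T$. On the event just described, validity of the original model at $\xi^*$ implies validity of the new one at $\xi$, after increasing $G$ by a constant factor. For a small enough constant in $\alpha$, the total failure probability under $P_\xi$ is at most $\varepsilon/2$. ∎

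**Theorem 3.** Let the noise be Gaussian or Laplace. Suppose that the agent is affine and the policy is arbitrary, or that the agent is goal-driven and the policy is dithered. Then, for every $\varepsilon\in(0,1]$, the policy can be $\varepsilon$-reproduced with at most
$$C\,\varepsilon^{-8}\log^{15}(T/\varepsilon)$$
plans, where $C$ depends only on the dimensions and the constants in the assumptions.

*Proof:* Combine Propositions 1 and 2. ∎

### 4.3. Policies Without Dither

Assumption 4 cannot simply be removed.

**Proposition 3.** There is a goal-driven agent such that, for either noise law and all large $T$, some policy cannot be $\frac14$-reproduced with fewer than $cT/\log^2T$ plans.

*Proof:* Take $\xi=(\theta,\frac12)$ with $\theta\in[0,\frac12]$. Let $m_t=h_t=(\theta,p_t)$, where $p_1=0$ and $p_{t+1}=\frac12\mathbf 1\{g_t\le\theta\}$. Assumption 3 holds with $F=0$.

Let $\theta$ be uniform on $M=2^{\lfloor cT/\log T\rfloor}$ distinct points of $[0,1/T]$. A policy that bisects, repeating each goal $C\log T$ times, ends with $g_T=\theta$ with probability at least $0.9$.

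Now consider a $K$-plan policy. By (H1), replacing the first coordinate of every measurement by pure noise changes its success probability by $O(T^{-1/2})$. Make this replacement, and fix all noise and randomization. The goals in one plan split the values of $\theta$ into at most $T+1$ classes with identical outcomes. So $g_T$ takes at most $(T+1)^K$ values as $\theta$ varies. The success probability is therefore at most $(T+1)^K/M+O(T^{-1/2})$. For this to reach $0.65$, we need $K\ge c'T/\log^2T$. ∎

## 5. Planning With Multiple Agents

Consider $n$ agents with independent noise and independent priors on their parameters. Each has a $[0,1]$-valued loss, and the coordinator minimizes the expected average of these losses.

Incentives have nonnegative costs. A feasible sequence for one agent costs at most one, and can be continued at zero cost from any point. The total cost must be at most $\beta n$ on every path, where $\beta>0$. A joint feedback policy may use all agents' measurements to reallocate resources in every period.

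**Theorem 4.** Fix a joint policy that respects the budget. Suppose the hypotheses of Theorem 1 or Theorem 3 hold for each agent, with any dithering condition holding given the joint history. Let $K$ be the largest of the corresponding single-agent bounds at accuracy $\varepsilon$. Then some policy respects the budget on every path, issues at most $K$ plans to each agent, and increases the expected average loss by at most
$$\varepsilon+\frac{\varepsilon+\sqrt{\log n/n}}{\beta}+\frac1{n^2}.$$

*Proof:* For each agent, define a single-agent policy that simulates the other agents from their priors and runs the joint policy. By independence, this gives the agent the same law of loss and cost as the joint policy does. Its conditional laws are mixtures of those of the joint policy, so dithering is preserved. Reproduce these $n$ policies independently, each with at most $K$ plans. Each expected loss and each expected cost rises by at most $\varepsilon$.

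Put $s=\sqrt{\log n/n}$ and $\vartheta=(\varepsilon+s)/\beta$. If $\vartheta\ge1$ the claim is trivial. Otherwise, independently with probability $\vartheta$, give each agent a single zero-cost plan instead. The expected average loss rises by at most $\vartheta$. The expected total cost is at most $(1-\vartheta)(\beta+\varepsilon)n\le(\beta-s)n$.

By Hoeffding's inequality, the total cost exceeds $\beta n$ with probability at most $n^{-2}$. Whenever a new plan would take the committed cost above $\beta n$, replace it by a zero-cost plan for the rest of the horizon. This enforces the budget and changes the outcome only on that event. ∎

## 6. Application: Weight Loss Program Design

We now check Assumption 3 for the model in Section 5.2 of Mintz et al. (2017). Notation is local to this section. A participant with weight $W_t$ chooses steps $u_t$ and intake $E_t$ to maximize
$$-W_{t+1}^2-r(u_t-\bar u)^2-r(E_t-\bar E_t)^2+p_t\min\{u_t-g_t,0\},$$
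and the dynamics are
$$W_{t+1}=\alpha W_t+bu_t+E_t+k,\qquad p_{t+1}=\gamma_0p_t+\delta a_t+\mu\mathbf 1\{u_t\ge g_t\}.$$
Here $a_t\in\{0,1\}$ indicates a visit. The preferred intake $\bar E_t$ and its long-run level are repeatedly averaged with known weights, and each visit lowers $\bar E$ by an unknown amount.

The constants $r>0$, $b$, $k$, and $\alpha,\gamma_0\in(0,1)$ are known. The vector $\xi$ contains the initial states, the remaining parameters, and a constant coordinate. Steps $u_t$ and weight $W_{t+1}$ are measured in each period.

**Proposition 4.** Suppose the participant's choices are unconstrained, the parameters lie in a compact set with $p_1,\delta\ge0$ and $\mu\ge\mu_0>0$, and the number of visits per participant is bounded independently of $T$. Then Assumption 3 holds.

*Proof:* Put $v=\alpha W+\bar E+k$ and $\rho=r/(1+r)$. Optimizing over intake gives $W_{t+1}=\rho(v+bu)$, and the first and third terms of the utility then sum to $-\rho(v+bu)^2$. Optimizing over steps gives
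$$u=g+(u_--g)_+-(g-u_+)_+,\qquad u_-=\frac{r\bar u-\rho bv}{r+\rho b^2},\qquad u_+=u_-+\frac{p}{2(r+\rho b^2)}.$$
The goal is met exactly when $g\le u_+$.

Take $h=(v,\bar u,p)$, $e_0\cdot h=u_+$, and $e_1\cdot h=u_-$. Using the displayed formula for $u$ on all of $\mathbb R^3$, set
$$F=\big(\alpha\rho(v+bu)+k,\ 0,\ \gamma_0p\big),\qquad O=\big(u,\ \rho(v+bu)\big),$$
$$D_t\xi=(\bar E_{t+1},\ \bar u,\ \delta a_t),\qquad\Gamma\xi=(0,0,\mu).$$

The derivative of $v+bu$ in $v$ is $1$, $1-s$, or $1-2s$, where $s=\rho b^2/(r+\rho b^2)\in[0,1)$. So $F$ is a contraction in the norm $|v|+C(|\bar u|+|p|)$ for large $C$. This proves (b).

The bound on visits makes $D_t$ bounded. The state $p_t$ is nonnegative and bounded, and $u_-\le u\le u_+$. Thus $v_{t+1}-\alpha\rho(1-s)v_t$ is bounded, and so is $v_t$. This proves (a).

Finally, let $\mathcal I$ extend one unit beyond all values of $u_-$ and $u_+$ on each side. Goals in its lowest unit give $O=(u_-,\rho(v+bu_-))$, and goals in its highest unit give $u=u_+$. These linear functions of $h$ determine $v$, then $\bar u$, and then $p$. This proves (c). ∎

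Under these conditions, Theorems 3 and 4 apply to every dithered policy for this model and to every $[0,1]$-valued clinical outcome, including whether the participant loses 5% of body weight.

## 7. Conclusion

For the agents studied here, the benefit of feedback can be obtained with very few revisions. With affine responses and Gaussian noise, order $(d\log T)^{3/2}/\varepsilon$ plans reproduce any policy, and this number is necessary in the range of Theorem 2. For contracting, observable goal-driven agents, polylogarithmically many plans reproduce any dithered policy at fixed accuracy.

The bounds describe growth with the horizon, and their constants are too large to prescribe a schedule for a five-month program. The exponents in Theorem 3 are not optimized, and finding the correct ones is open. Our arguments also rely on deterministic dynamics: a reserve can anticipate measurements of fixed unknowns, but it cannot anticipate fresh shocks to an agent's motivation.
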